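# The undecidability of periodic k-means clustering in the plane

Claude

*Autonomous unpublished manuscript*

## Abstract

We study k-means clustering of periodic data in the plane, with nine centers per period on average. For the uniform distribution, the hexagonal arrangement of centers is optimal. We show that moving the mass by an arbitrarily small distance is enough to simulate any tiling problem. Hence, for periodic sets of rational points, it is undecidable whether the optimal cost per period is at most a given rational. It is also undecidable whether some periodic set of centers is optimal. The simulation survives every sufficiently small displacement of the data that keeps its period. In particular, arbitrarily near the uniform distribution in the ∞-Wasserstein metric, there is an open set of periodic distributions for which no periodic set of centers is optimal.

## 1 Introduction

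The k-means problem asks for $k$ centers that minimize the total squared distance from the data to their nearest centers. Vattani [16] and Mahajan, Nimbhorkar and Varadarajan [12] proved that it is NP-hard in the plane. Later work, such as [5, 17], studies the exact running time on finite inputs. Vattani's instances are almost crystals: heavy points form a regular grid, and the input is written in the positions of light points between them. We ask what happens when the light points repeat as well. Must periodic data have a periodic optimal clustering, and can the optimal cost be determined?

On the line a periodic optimum always exists (Theorem 17). In the plane, Fejes Tóth [6] proved that the hexagonal arrangement is optimal for the uniform distribution, and nearly optimal arrangements are nearly hexagonal [10]. This is the planar case of Gersho's conjecture [8] and a basic example of crystallization [3]. We show that both questions have a negative answer arbitrarily close to this example.

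Let $\Lambda$ be the triangular lattice with minimum distance 1, and call its points *sites*. Let $\Pi=3\Lambda$, let $P$ be a half-open fundamental parallelogram of $\Pi$, and put $P_N=NP$. Then $P_N$ contains $9N^2$ sites. Write $d(x,C)$ for the distance from $x$ to a set $C$.

**Definition 1.** *A* source *is a $\Pi$-invariant measure $\nu$ on $\mathbb R^2$ with $0<\nu(P)<\infty$. Its optimal cost per period is*
$$D(\nu)=\lim_{N\to\infty}\frac1{N^2}\min_{|C|\le 9N^2}\int_{P_N}d(x,C)^2\,d\nu .$$
*A* periodic optimum *is a discrete set $C$, invariant under two independent translations and with the same density as $\Lambda$, such that $\liminf_N N^{-2}\int_{P_N}d(x,C)^2d\nu\le D(\nu)$.*

The limit exists by subadditivity. The periods of $C$ may be arbitrarily long and need not belong to $\Pi$. A *rational point set* is a source made of finitely many unit masses per period, at distinct points with rational coordinates in a basis of $\Lambda$. The uniform source $U$ is Lebesgue measure, scaled so that $U(P)=9$.

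**Definition 2.** *Two sources are $\rho$-close if, once they are scaled to the same mass, some $\Pi$-invariant transport plan carries one to the other and moves no mass farther than $\rho$.*

This is the ∞-Wasserstein distance on the torus. Our main result is as follows.

**Theorem 3.** *Fix any $\varepsilon>0$.*

*(a) Given a rational point set $S$ that is $\varepsilon$-close to $U$, and a rational $L$, it is undecidable whether $D(S)\le L$.*

*(b) Given such a set $S$, it is undecidable whether $S$ has a periodic optimum.*

*(c) There are a rational point set $S$ and a number $\rho>0$ such that every source $\rho$-close to $S$ is $\varepsilon$-close to $U$ and has no periodic optimum.*

The sources in (c) include generic point sets and smooth densities, so the phenomenon does not depend on coincidences among the coordinates. All of them vanish on most of a thin network of strips. We make no claim about densities bounded away from zero.

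The reduction is from the domino problem.

**Definition 4.** *A* tile set *is a finite nonempty set $T$ with two relations, which say when one tile may stand to the right of another and when it may stand above another. A* tiling *is a map $\mathbb Z^2\to T$ that respects both. It is* periodic *if it has two independent periods.*

Berger [2] proved that the existence of a tiling is undecidable, and that some tile set has tilings but no periodic one. Gurevich and Koryakov [11] proved that the existence of a periodic tiling is undecidable. We deduce Theorem 3 from the following simulation.

**Theorem 5.** *From a tile set $T$ and a rational $\varepsilon>0$ one can compute a rational point set $S$ and rationals $L$ and $\rho>0$ with these properties. Every source $\rho$-close to $S$ is $\varepsilon$-close to $U$, and:*

*(a) $D(S)\ge L$, with equality if and only if $T$ has a tiling;*

*(b) if $T$ has a tiling, then a source $\rho$-close to $S$ has a periodic optimum if and only if $T$ has a periodic tiling.*

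Tilings have been used before to obtain nonperiodic ground states of lattice gases [14] and undecidable periodic versions of NP-complete problems [7]. Grid constraint problems underlie the lower bounds for finite clustering problems in [4, 5].

Our setting has a further difficulty. We cannot give all legal local patterns exactly the same cost. An optimum could therefore prefer to break a few rules in order to use the cheap patterns more often. We prevent this by making every pattern occur with a fixed frequency, up to an error proportional to the number of broken rules. This kind of counting condition is due to Miękisz [13], who used it to construct stable nonperiodic ground states of particular lattice gases. We obtain it for every tile set by masking the tiles with permutations, an idea taken from the zero-knowledge proof for graph coloring [9].

We use two facts about the cost. Let $K$ be a measure of mass $w$ and centroid $g$, and let $\operatorname{opt}(K)$ be its optimal cost with one center. Then
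$$\int\|x-c\|^2dK=\operatorname{opt}(K)+w\|c-g\|^2 .\tag{1}$$
Fejes Tóth's theorem [6] says that any $k$ centers, serving the uniform measure on a convex polygon of area $A$ with at most six sides, cost at least as much as $k$ regular hexagons of area $A/k$ served from their centers. The Voronoi hexagon $H$ of $\Lambda$ has $U$-mass 1 and second moment $5/36$. So every finite nonempty $C$ satisfies
$$\int_{P_N}d(x,C)^2\,dU\ \ge\ \frac5{36}\cdot\frac{(9N^2)^2}{|C|}.\tag{2}$$

## 2 Reduction

We begin with two combinatorial lemmas, which turn a tile set into a system of equations $z_1+z_2+z_3=0$ with fixed pattern frequencies.

**Definition 6.** *A* network *is a $\mathbb Z^2$-periodic plane graph with finitely many nodes and polygonal edges per period. Each edge has a finite set of possible values. The* state *of a node is the tuple of values on its edges, and each node has a list of allowed states. These sets and lists are periodic. A* solution *gives values to the edges so that every state is allowed.*

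Identify $T$ with $\mathbb Z_m$. Let $\Omega=T\times\{0,1\}$, let $\varphi(x)=(x,0)$, and put $J=m^3(2m)!$. Fix a bijection
$$j\longmapsto (j\bmod m,\ s_j,\ t_j,\ \pi_j)$$
from $\mathbb Z_J$ to $\mathbb Z_m\times T\times T\times\operatorname{Sym}(\Omega)$. Our network has the following nodes for each $p\in\mathbb Z^2$.

- A *data node* sits at $p$. Its four edges run along the grid lines and must carry the same value $X(p)\in\mathbb Z_m$.
- A *controller* sits in the unit square with lower left corner $p$. It has one allowed state for each pair $(i,j)\in\mathbb Z_J^2$.
- Five nodes lie along the segment from $p$ to $p+e_1$. In order, they are two *crossings*, a left *encoder*, a *comparator* and a right *encoder*. Each is also joined to the controller of $p$.
- Five corresponding nodes lie along the segment from $p$ to $p+e_2$.

On the horizontal segment, both crossings pass $X(p)$ along. One carries $i$ across the segment and the other carries $j$, to the controller of $p-e_2$. That controller must have the pair $(i,j-1)$.

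The encoders receive injections $g,g':\mathbb Z_m\to\Omega$ from the controller of $p$. They send $g(X(p))$ and $g'(X(p+e_1))$ to the comparator. The comparator receives one of the symbols $=$ and $\ne$, and requires that relation between its two inputs. The controller sends
$$g(y)=\pi_j\big(\varphi(y-i-j)\big),\qquad g'(y)=\pi_j\big(\psi(y-i-j-1)\big).$$
If $i\ne J-1$, then $\psi=\varphi$ and the symbol is $=$. If $i=J-1$, then the symbol is $\ne$ and
$$\psi(x)=\begin{cases}(s_j,0)&\text{if $x=t_j$ and $t_j$ may not stand to the right of $s_j$,}\\ (x,1)&\text{otherwise.}\end{cases}$$
In both cases $\psi$ is injective.

The vertical segment is the mirror image: exchange $e_1$ with $e_2$, exchange $i$ with $j$, and replace "to the right of" by "above". Every controller is joined only to nodes on the sides of its own square, so the graph is plane.

In a solution, the pair of the controller of $p$ equals $p$ plus a constant, modulo $J$. The pairs therefore cut $\mathbb Z^2$ into $J\times J$ *blocks*, on each of which $i$ and $j$ run from $0$ to $J-1$.

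**Lemma 7.** *(a) In a solution, $x(p)=X(p)-i-j$ is constant on each block, and the values of the blocks form a tiling. Every tiling arises in this way.*

*(b) For each kind of node and each state, the number of points $p$ of a block at which that node has that state is independent of the block and of the solution. For this it suffices that the constraints hold on the block and on the eight blocks around it.*

*Proof.* Inside a block, the comparators say that neighboring values of $x$ are equal. Consider two horizontally adjacent blocks with values $x$ and $x'$. The comparator between them in row $j$ fails exactly when $(x,x')=(s_j,t_j)$ and this pair is forbidden. Every pair occurs as some $(s_j,t_j)$. The vertical case is the same, which proves (a).

For (b), each controller state occurs once in a block. If either of $i,j$ is fixed and the other varies, then $X=x+i+j$ takes all values equally often. This settles the data nodes, and also the crossings, since a crossing sees only one of $i$ and $j$.

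For the remaining nodes of the horizontal segments, fix $i$. Then $x(p)$ and $x(p+e_1)$ are fixed. Now also fix $j\bmod m$, $s_j$ and $t_j$, and let $\pi_j$ vary. Each of $g$ and $g'$ runs through all injections equally often, while $X(p)$ and $X(p+e_1)$ stay fixed. As $j\bmod m$ varies, each of these two values runs through $\mathbb Z_m$. So each encoder sees every combination of a value and an injection equally often.

The inputs of the comparator are the images under $\pi_j$ of two fixed elements of $\Omega$. They run uniformly through all equal pairs if $i\ne J-1$, and through all unequal pairs if $i=J-1$. Vertical segments are symmetric. □

Let $\Gamma$ be the triangular sublattice of $\Lambda$ with minimum distance $\sqrt3$. It contains $\Pi$ with index 3. We call the three cosets of $\Pi$ in $\Gamma$ the *colors* $0,1,2$. Every triangle of $\Gamma$ has one corner of each color.

The sites outside $\Gamma$ are the centers of these triangles, and we call them *vertices*. There are six per period. Joining vertices at distance 1 gives the *honeycomb*. Each honeycomb edge crosses one edge of $\Gamma$, and joins the center of an upward triangle (an *up* vertex) to the center of a downward triangle (a *down* vertex).

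**Definition 8.** *Suppose that each honeycomb edge $e$ has a finite set $Z_e\subset\mathbb Z$, depending only on $e$ modulo $\Pi$. An* assignment *chooses $z_e\in Z_e$ for every $e$. The* type *of a vertex consists of its class modulo $\Pi$ and the values on its three edges. The vertex, or its type, is* faulty *if these values have nonzero sum.*

**Lemma 9.** *From $T$ one can compute sets $Z_e$, all with the same minimum $-W$ and maximum $W$, and rationals $f(t)$ indexed by the non-faulty types, with $\sum_t f(t)=6$, such that:*

*(a) there is a fault-free assignment if and only if $T$ has a tiling, and a periodic one if and only if $T$ has a periodic tiling;*

*(b) if an assignment has $b$ faulty vertices in $P_N$, then each non-faulty type $t$ occurs $f(t)N^2+O(b+N)$ times in $P_N$. The implied constant is computable from $T$.*

*Proof.* Redraw the network by a linear map that takes $\mathbb Z^2$ to $M\Pi$. Choose the integer $M$ so large that the network edges passing within distance 3 of any one point have a common endpoint.

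A *label* for $p\in\Gamma$ consists of a *position* in $\Gamma/M\Pi$, of the same color as $p$, and of values for the network edges within distance 2 of that position. We require every node within distance 2 of the position to get an allowed state. Labels of adjacent points $p,p'$ are *compatible* if their positions differ by $p'-p$ and they agree on the network edges that they share.

The points of $\Gamma$ within distance 2 of a network edge form a connected set in the triangular grid, and every node is within distance 1 of $\Gamma$. So the compatible labelings of $\Gamma$ correspond to the solutions of the network, translated by elements of $\Pi$.

Number the labels $1,\dots,s$, and give the label $\ell$ at a point of color $c$ the *height* $\ell(s+1)^c$. Direct each edge of $\Gamma$ from color $c$ to color $c+1 \pmod 3$. For every compatible pair of labels on this edge, put the number
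$$\text{height of the head}-\text{height of the tail}$$
into $Z_e$, where $e$ is the crossing honeycomb edge. This number is nonzero and determines the pair. Finally add $\pm W$ to every $Z_e$, where $W$ is more than twice the largest absolute value used so far.

A triple containing $\pm W$ has nonzero sum. Any other triple has sum $\sum_{c=0}^2 d_c(s+1)^c$, where $d_c$ is the difference between the two labels proposed for the corner of color $c$. Since $|d_c|<s$, the sum vanishes exactly when every $d_c$ does. Thus fault-free assignments correspond to compatible labelings, and (a) follows from Lemma 7(a).

By the choice of $M$, the labels on a triangle are determined by their positions and the state of a single node. Attach each triangle to such a node, periodically with respect to $M\Pi$, and hence to the block of that node. Each block receives $6M^2J^2$ triangles. By Lemma 7(b), it receives a fixed number $n(t)$ of each type $t$. Put $f(t)=n(t)/(MJ)^2$.

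Now take any assignment. Consider a vertex of $P_N$ whose distance from all faults, and from the boundary of $P_N$, exceeds a suitable constant. The assignment around it describes a solution on its block and on the eight surrounding blocks. So its block lies in $P_N$ and has exactly $n(t)$ triangles of each type $t$. Two such blocks that share a triangle coincide, because the nearby labels determine the block. These blocks cover all but $O(b+N)$ of the $6N^2$ vertices, which proves (b). □

We now build the source. Assume $\varepsilon<1/10$, let $\delta>0$ be a small rational, and put
$$\eta=\varepsilon/10,\qquad \rho=\delta^3,\qquad I=\tfrac5{36}(1-\varepsilon)^2 .$$
Implied constants may depend on $T$ and $\varepsilon$, but not on $\delta$ or $N$. Those that govern the choice of $\delta$ are computable. We take $\delta$ small enough for all the estimates below.

The source $\nu_0$ has two kinds of *pieces*.

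- Each site $q$ has a *body* $B_q$, a unit mass spread uniformly over $q+(1-\varepsilon)H$. Its cost with center $q$ is $I$.
- Let $e$ be a honeycomb edge from an up vertex $q$ to a down vertex $q+n$. For any two consecutive elements $z<z'$ of $Z_e$ there is a *grain*, a point mass of weight $\frac43\delta(z'-z)$ at
$$q+\Big(\frac12+\delta\,\frac{z+z'}2\Big)n .$$

**Lemma 10.** *The source $\nu_0$ is $0.8\varepsilon$-close to $U$, and one can compute a rational point set $S$ that is $\rho$-close to $\nu_0$.*

*Proof.* Regard $\nu_0$ and $U$ as probability measures on the torus $\mathbb R^2/\Pi$. Let $A$ be closed and nonempty, and write $A^r$ for its closed $r$-neighborhood. Shrinking the hexagons moves no point farther than $0.6\varepsilon$, and the grains have total mass $O(\delta)$. Hence $\nu_0(A)\le U(A^{0.6\varepsilon})+O(\delta)$.

Either $A^{0.8\varepsilon}$ is the whole torus, or it contains an open disc of radius $0.1\varepsilon$ disjoint from $A^{0.6\varepsilon}$. In both cases $\nu_0(A)\le U(A^{0.8\varepsilon})$. By Strassen's theorem [15], this inequality for all closed $A$ gives the required transport plan.

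To construct $S$, cut each body into $6h^2$ congruent triangles. Choose $h$ so that their diameter is below $\rho$ and every grain weighs a multiple of $1/(6h^2)$. Replace each triangle by its centroid. Replace each grain by the corresponding number of distinct rational points within distance $\rho$ of it. □

From now on let $\nu$ be any source that is $\rho$-close to $S$, scaled to the mass of $\nu_0$. It is $2\rho$-close to $\nu_0$, and so it is $\varepsilon$-close to $U$. A transport plan from $\nu_0$ divides $\nu$ periodically into *displaced* bodies and grains.

An assignment groups the displaced pieces into clusters $K_q$, one for each site. The cluster $K_q$ contains the displaced body of $q$. On an edge $e$, the grain between $z$ and $z'$ goes to the up vertex if $z'\le z_e$, and to the down vertex otherwise. The cost $\operatorname{opt}(K_q)$ of a vertex depends only on its type $t$, and we write it as $\operatorname{opt}(t)$. Define
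$$L(\nu)=\sum_{q\in\Gamma\cap P}\operatorname{opt}(K_q)+\sum_t f(t)\operatorname{opt}(t).$$
For $\nu=S$ this is a computable rational number. After undoing the scaling, it is the number $L$ of Theorem 5.

**Lemma 11.** *Fix an assignment.*

*(a) Let $q$ be a non-faulty vertex and $g_q$ the centroid of $K_q$. Let $e$ be an edge at $q$, and let $n$ be its unit vector, directed from up to down. Then $\langle g_q-q,n\rangle=\delta z_e+O(\delta^2)$.*

*(b) If there are $b$ faulty vertices in $P_N$, then*
$$\sum_{q\in\Lambda\cap P_N}\operatorname{opt}(K_q)\ \ge\ L(\nu)N^2+\frac{\delta^2}{5}\,b-O(N).$$
*If $b=0$, the sum is $L(\nu)N^2+O(N)$.*

*Proof.* Displacing the pieces changes each cost and centroid by $O(\delta^3)$, so we may compute with $\nu_0$.

Let $q$ be an up vertex with edge vectors $n_1,n_2,n_3$ and values $z_1,z_2,z_3$, and put $\sigma=z_1+z_2+z_3$. The sums over the grains of edge $a$ in $K_q$ telescope. These grains have mass $\frac43\delta(z_a+W)$. Their first and second moments about $q$ are
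$$\tfrac23\delta(z_a+W)\,n_a+O(\delta^2)\qquad\text{and}\qquad \tfrac13\delta(z_a+W)+\tfrac23\delta^2(z_a^2-W^2)+O(\delta^3).$$
Since $n_1+n_2+n_3=0$ and $K_q$ has mass $1+O(\delta)$, we get
$$g_q-q=\tfrac23\delta\sum_a z_an_a+O(\delta^2).$$
At a down vertex the same computation applies with $(z_a,n_a)$ replaced by $(-z_a,-n_a)$, so this formula is unchanged. Distinct vectors $n_a$ have inner product $-\frac12$, and (a) follows when $\sigma=0$.

We also have $\|\sum_a z_an_a\|^2=\frac32\sum_a z_a^2-\frac12\sigma^2$. When we apply (1) with $c=q$, the terms in $\sum_a z_a^2$ cancel. We are left with
$$\operatorname{opt}(t)=c_0\pm\tfrac13\delta\sigma+\tfrac29\delta^2\sigma^2+r(t),\qquad r(t)=O(\delta^3).\tag{3}$$
Here $c_0=I+\delta W-2\delta^2W^2$, and the sign is $+$ at up vertices and $-$ at down vertices.

Sum (3) over the $6N^2$ vertices of $P_N$. The linear terms cancel along the edges, except on $O(N)$ edges at the boundary. Each faulty vertex has $\sigma^2\ge1$. By Lemma 9(b), the terms $r(t)$ add up to $N^2\sum_t f(t)r(t)+O(\delta^3(b+N))$. Since $\sum_t f(t)=6$ and $\frac29>\frac15$, part (b) follows. □

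Lemma 11 treats the clusterings that come from assignments. We must also rule out all other placements of the centers. In the next definition we take $H$ half-open, so that its translates by $\Lambda$ partition the plane.

**Definition 12.** *Let $C$ be a set of centers. A site $q$ is* tidy *if $q+H$ contains exactly one center $c_q$, and $\|c_q-q\|\le\eta$. It is* good *if all sites within distance 3 of it are tidy, and* bad *otherwise.*

For $y\in q+H$, the point $x=(1-\varepsilon)y+\varepsilon q$ of $B_q$ satisfies
$$\|x-c\|^2=(1-\varepsilon)\|y-c\|^2+\varepsilon\|q-c\|^2-\varepsilon(1-\varepsilon)\|y-q\|^2\tag{4}$$
for every $c$. If $q'\ne q$ is a site, this gives $\|x-q'\|^2-\|x-q\|^2\ge\varepsilon\|q-q'\|^2$. Therefore
$$\|x-q'\|-\|x-q\|\ge\varepsilon/3>2\eta+4\rho .$$
If $q$ is good, the Voronoi cell of $c_q$ lies within distance 1 of $q$. It follows that $c_q$ serves the whole body of $q$ and no part of any other body, whether or not the bodies are displaced.

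Write $\operatorname{cost}(K,C)=\int d(x,C)^2dK$.

**Lemma 13.** *There is a computable $\kappa>0$, depending only on $\varepsilon$, with the following property. If $|C|\le9N^2+O(N)$ and $C$ contains all sites within distance 3 of the boundary of $P_N$, then*
$$\sum_{q\text{ bad}}\big(\operatorname{cost}(B_q,C)-I\big)\ \ge\ \kappa\sum_{q\text{ bad}}\big(1+d(q,C)^2\big)-O(N),$$
*where both sums run over the bad sites of $P_N$.*

*Proof.* Obtain $C'$ from $C$ by moving $c_q$ to $q$ for every good site $q$ of $P_N$. Good sites remain good. By the observation above, the body of each such site now costs $I$. For a bad site $q$, neither the cost of $B_q$ nor the distance from $q$ to the centers has changed.

Take the minimum over $c\in C'$ in (4), integrate over $y$, and sum over the sites of $P_N$. Their hexagons cover $P_N$ except for a boundary strip, which costs $O(N)$. So (2) gives
$$\sum_q\operatorname{cost}(B_q,C')\ \ge\ 9N^2\cdot\tfrac5{36}\big[(1-\varepsilon)-\varepsilon(1-\varepsilon)\big]+\varepsilon\sum_q d(q,C')^2-O(N).$$
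The first term on the right is $9N^2I$. Removing the good sites leaves
$$\sum_{q\text{ bad}}\big(\operatorname{cost}(B_q,C)-I\big)\ \ge\ \varepsilon\sum_{q\text{ bad}}d(q,C)^2-O(N).\tag{5}$$

Let $b_0$ be the number of sites of $P_N$ with $d(q,C)>\eta$. They are all bad, so the sum on the right of (5) is at least $\eta^2b_0$. Every other site of $P_N$ has a center in its hexagon, and has at least two if it is untidy. The bound on $|C|$ then allows at most $2b_0+O(N)$ untidy sites. Hence the number of bad sites is at most an absolute constant times $b_0$, plus $O(N)$. Together with (5), this proves the lemma. □

A set of centers determines an assignment as follows. Suppose that both ends of an edge $e$ are good, with up vertex $q$ and down vertex $q'$. The undisplaced grains of $e$ that are at least as close to $c_q$ as to $c_{q'}$ form an initial segment. Let $z_e$ be the value that gives exactly these grains to $q$. On all other edges put $z_e=W$, which makes both ends faulty.

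**Definition 14.** *A non-faulty vertex $q$ is* off-center *if $\|c_q-g_q\|>\delta/10$. A site is* flawed *if it is bad, faulty or off-center.*

Whether a site is flawed depends only on its class modulo $\Pi$ and on the centers within distance 6 of it.

**Lemma 15.** *If $|C|\le9N^2+O(N)$ and $P_N$ contains $F$ flawed sites, then*
$$\int_{P_N}d(x,C)^2d\nu\ \ge\ L(\nu)N^2+\frac{\delta^2}{200}F-O(N).$$

*Proof.* Add to $C$ all sites within distance 3 of the boundary of $P_N$. This does not increase the cost, and it changes $|C|$ and $F$ by $O(N)$. The integral now equals $\sum_{q\in\Lambda\cap P_N}\operatorname{cost}(K_q,C)+O(N)$.

Let $b_1,b_2,b_3$ count the bad, faulty and off-center sites of $P_N$, respectively. We bound $\Delta_q=\operatorname{cost}(K_q,C)-\operatorname{opt}(K_q)$ in four cases. Note that $\operatorname{opt}(K_q)\le I+O(\delta)$ for every $q$.

*Bad sites.* The displaced body alone costs at least $\operatorname{cost}(B_q,C)-O(\rho)(1+d(q,C)^2)$. By Lemma 13, the values $\Delta_q$ of the bad sites add up to at least $\frac\kappa2b_1-O(N)$.

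*Good sites of $\Gamma$.* The center $c_q$ serves all of $K_q$, so $\Delta_q\ge0$.

*Good vertices with a bad honeycomb neighbor.* There are at most $3b_1+O(N)$ of these. The displaced body is served by one center and costs at least $I-O(\rho)$. So $\Delta_q\ge-O(\delta)$.

*Good vertices with three good neighbors.* A grain on an edge $qq'$, displaced or not, can be served only by $c_q$ or $c_{q'}$. Indeed, these centers are within $\frac12+\eta+O(\delta)$ of it, and all others are at least $\frac{\sqrt3}2-\eta-O(\delta)$ away. By the choice of the assignment, $c_q$ is a nearest center for each grain of $K_q$ before displacement. Hence (1) gives
$$\Delta_q\ \ge\ \|c_q-g_q\|^2-O(\rho).\tag{6}$$

We claim that the error term in (6) can be omitted if neither $q$ nor any of its three neighbors is flawed. Consider an edge $e$ with unflawed up vertex $v$ and unflawed down vertex $v'=v+n$. Put $u=c_v-v$ and $u'=c_{v'}-v'$. By Lemma 11(a), both vectors are $O(\delta)$, and
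$$|\langle u+u',n\rangle-2\delta z_e|\le\delta/5+O(\delta^2).$$
For any $x$ within $2\rho$ of a grain at $v+(\frac12+s)n$, we have
$$\|x-c_v\|^2-\|x-c_{v'}\|^2=2s-\langle u+u',n\rangle+O(\delta^2).$$
Every grain has $|2s-2\delta z_e|\ge\delta$, so this difference has the sign of $s-\delta z_e$. Thus each displaced grain is served entirely by the center of its own cluster, which proves the claim.

Every flawed vertex is faulty or off-center. So the error in (6) occurs at most $4(b_2+b_3)+O(N)$ times. Adding the four cases and Lemma 11(b), we find that the cost is at least
$$L(\nu)N^2+\Big(\frac\kappa2-O(\delta)\Big)b_1+\Big(\frac{\delta^2}5-O(\delta^3)\Big)b_2+\Big(\frac{\delta^2}{100}-O(\delta^3)\Big)b_3-O(N).$$
For small $\delta$ each coefficient is at least $\delta^2/200$, and $F\le b_1+b_2+b_3$. □

The next lemma completes the proof of Theorem 5.

**Lemma 16.** *We have $D(\nu)\ge L(\nu)$, with equality if and only if $T$ has a tiling. In that case, $\nu$ has a periodic optimum if and only if $T$ has a periodic tiling.*

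*Proof.* The inequality follows from Lemma 15.

Suppose that $T$ has no tiling. By Lemma 9(a) and compactness, there is an $R$ such that every assignment has a fault in every $\Pi$-translate of $P_R$. Then $F\ge\lfloor N/R\rfloor^2$ in Lemma 15, and so $D(\nu)>L(\nu)$.

Suppose from now on that $T$ has a tiling. Take a fault-free assignment, and use the centroids of the clusters $K_q$, for $q\in\Lambda\cap P_N$, as the $9N^2$ centers. By Lemma 11(b), their cost on $P_N$ is at most $L(\nu)N^2+O(N)$. Hence $D(\nu)=L(\nu)$. If $T$ has a periodic tiling, we may choose a periodic assignment. The centroids of all its clusters then form a periodic optimum.

Conversely, let $C$ be a periodic optimum. Apply Lemma 15 to the centers of $C$ within a large constant distance of $P_N$. There are $9N^2+O(N)$ of them. We find that the number $F_N$ of flawed sites of $C$ in $P_N$ satisfies $\liminf_N F_N/N^2=0$.

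We first show that every period $v$ of $C$ belongs to $\Lambda$. Fix an integer $a$, and let $\lambda$ be a site nearest to $av$. Since $\liminf_N F_N/N^2=0$, there is a site $q$ such that both $q$ and $q+\lambda$ are good. The center $c_q+av$ is within distance 1 of $q+\lambda$, and is therefore within $\eta$ of a site. So every multiple $av$ is within $2\eta$ of $\Lambda$.

Write $v=\lambda_0+w$ with $\lambda_0\in\Lambda$ and $\|w\|\le2\eta$. If $w\ne0$, some multiple of $w$ has length in $(2\eta,4\eta]$, and is farther than $2\eta$ from $\Lambda$. This is a contradiction, so $v\in\Lambda$.

It follows that $C$ is invariant under a rank-two sublattice of $\Pi=3\Lambda$. So are its assignment and its set of flawed sites. A periodic set of sites with density zero is empty. The assignment is therefore periodic and fault-free, and Lemma 9(a) gives a periodic tiling. □

*Proof of Theorem 3.* We may decrease $\varepsilon$ to a rational number. Part (a) follows from Theorem 5(a) and the undecidability of the domino problem. For (c), apply Theorem 5(b) to a tile set $T_0$ that has tilings but no periodic one.

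For (b), given $T$, form the disjoint union of $T$ and $T_0$, and forbid all adjacencies between the two parts. The union always has a tiling, and it has a periodic tiling exactly when $T$ does. Now apply Theorem 5(b) and [11]. □

We close by checking that two dimensions are needed to destroy periodicity. The proof is a standard rearrangement argument from the theory of the Frenkel–Kontorova model [1].

**Theorem 17.** *Let $\nu$ be a $\mathbb Z$-periodic measure on the line with finite mass per period, and let $k\ge1$ be an integer. Let $D$ be the limit, as $N\to\infty$, of $1/N$ times the optimal cost of $kN$ centers on $[0,N)$. Then some $\mathbb Z$-periodic set with at most $k$ centers per period has cost at most $D$ per period.*

*Proof.* A nondecreasing sequence of centers $(c_i)$ costs $\sum_i h(c_i,c_{i+1})$, where
$$h(a,b)=\int\min\{(x-a)_+^2,\ (b-x)_+^2\}\,d\nu(x).$$
The integrand is the minimum of a nonincreasing function of $a$ and a nondecreasing function of $b$. So for $a\le a'$ and $b\le b'$,
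$$h(a,b)+h(a',b')\le h(a,b')+h(a',b).\tag{7}$$

Repeat an optimal solution for $[0,N)$ with period $N$. This gives a sequence with $c_{i+kN}=c_i+N$ and no larger cost per period. The $N$ sequences $c^{(j)}_i=c_{i+jk}-j$, for $0\le j<N$, all have the same cost.

For each $i$, sort the numbers $c_i^{(0)},\dots,c_i^{(N-1)}$. By (7), this does not increase the total cost of the $N$ sequences over one period. Each sorted sequence $(d_i)$ is nondecreasing and satisfies $d_{i+k}=d_i+1$. One of them therefore costs, per unit length, at most $1/N$ times the optimum for $[0,N)$. The result follows as $N\to\infty$, since the space of $k$-tuples on a circle is compact and the cost is continuous. □
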